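# Clipping Before Shrinkage: A Finite-Sample Minimax Theorem for Gaussian Signals in Contaminated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust wavelet denoising is often analyzed as if outliers struck the coefficients, although they strike the samples. We show that, for Gaussian signals of known covariance, this working model is exactly the least favorable case. Each sample is ε-contaminated, and an outlier may be added to the signal, attenuate it, or replace it. The disturbances may be arbitrarily dependent, provided their law is unchanged by flipping the sign of any noise sample. For every record length, basis and spectrum, clipping the samples before Wiener shrinkage retains at least a fraction $J$ of the error reduction available in normal noise, where $J$ is Huber's least Fisher information. For every spectrum, the resulting bound is the exact minimax risk of the least favorable basis. At least the same fraction of the saving in description length is retained when the disturbances are independent, or additive and sign-symmetric. Even for additive i.i.d. noise, neither constant can be improved, since Huber's distribution attains both in the limit of weak signals.

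## 1 Introduction

An orthonormal transform leaves white normal noise unchanged. This fact reduces denoising to a collection of scalar problems, and it underlies the wavelet shrinkage theory of Donoho and Johnstone [1].

To accommodate heavier tails, Schick and Krim [2] placed the noise in Huber's contaminated normal family [3] and derived a threshold from a minimax description length argument. Their analysis assigns to the wavelet coefficients of the noise the statistical properties of its samples. Outside the normal case this is not what happens: one outlier affects many coefficients, and a coarse coefficient collects many outliers. It is therefore unclear what a minimax result for the coefficients says about the original problem.

Later work has treated noise in the samples directly. Averkamp and Houdré [4] studied thresholds for non-normal noise, and Sardy, Tseng and Bruce [5] penalized Huber's loss. Brown, Cai and Zhou [6] obtained optimal rates from local medians, and Li and Neykov [7] give recent minimax rates for robust regression. Donoho and Montanari [8] found the asymptotic minimax variance of Huber estimators for Gaussian random designs.

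For correlated Gaussian signals, the robust filters of Masreliez and Martin [9] and of Schick and Mitter [10] rest on distributional approximations or on expansions in ε. Minimax Wiener filtering [11] concerns uncertain spectra and linear estimators. An exact saddle point was found by Birmiwal and Shen [12] and Ruckdeschel [13] for a single observation that is either intact or wholly replaced. To our knowledge, no exact finite-sample result has been available when the samples of an arbitrarily correlated signal are contaminated individually.

Our main result, Proposition 3, supplies one. For Gaussian signals of known covariance and sign-symmetric disturbances, which may replace samples as well as add to them, we compute the largest minimax risk over all bases and show that it is the risk of the working model. Proposition 6 gives a corresponding guarantee for description length. Both follow from one inequality, which limits the variance that a sample-by-sample operation can place in the leading principal components of a Gaussian vector.

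## 2 Problem Statement

Let $\psi_1,\dots,\psi_N$ be an orthonormal basis of $\mathbb R^N$, and let

$$s=\sum_i C_i\psi_i,\qquad C_i\sim\mathcal N(0,\lambda_i)\ \text{independent}. \tag{1}$$

The covariance $M=\sum_i\lambda_i\psi_i\psi_i^T$ is known and otherwise arbitrary. We call $(\lambda_i)$ the spectrum, and write $m_t=M_{tt}$, $\sigma_t^2=1+m_t$ and $V=\mathrm{Id}+M$. The observations are

$$x_t=\alpha_t s_t+n_t,\qquad t=1,\dots,N. \tag{2}$$

The *disturbance* $(\alpha,n)$ is independent of $s$. For a known $\varepsilon\in(0,1)$, each pair $(\alpha_t,n_t)$ has the law

$$(1-\varepsilon)\,\delta_1\otimes\Phi+\varepsilon G_t, \tag{3}$$

where $\Phi$ is the standard normal distribution, with density $\phi$, and $G_t$ is any distribution on $[0,1]\times\mathbb R$. No moments are assumed. The model includes the two customary kinds of outlier [14]: additive ($\alpha_t=1$) and substitutive ($\alpha_t=0$). We consider two classes of joint laws.

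* $\mathcal S_\varepsilon$ contains the *sign-symmetric* disturbances, whose law is unchanged when any one $n_t$ is replaced by $-n_t$. The positions and magnitudes of the outliers may be arbitrarily dependent, so bursts are allowed.
* $\mathcal I_\varepsilon$ contains the disturbances whose pairs $(\alpha_t,n_t)$ are independent. No symmetry is required. The family of [2] consists of its additive, identically distributed members.

The *working model* applies (2) and (3) to the coefficients instead of the samples. It is the special case in which $(\psi_i)$ is the standard basis.

We define the *gain* of an estimator as $E\|s\|^2-E\|\hat s-s\|^2$. In white normal noise the best estimator is the Wiener filter $Hx$, with $H=MV^{-1}$, and its gain is

$$\Gamma_0=\sum_i\frac{\lambda_i^2}{1+\lambda_i}.$$

We seek the largest value, over all bases, of the minimax risk

$$R(M)=\inf_{\hat s}\ \sup_{\mathcal S_\varepsilon}\ E\|\hat s-s\|^2,$$

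where $\hat s$ ranges over all measurable functions of $x$.

As in [3], define $k>0$ and $J$ by

$$\frac{2\phi(k)}{k}-2\Phi(-k)=\frac{\varepsilon}{1-\varepsilon},\qquad J=(1-\varepsilon)\bigl(2\Phi(k)-1\bigr). \tag{4}$$

Write $[y]_c=\max(-c,\min(y,c))$. For standard normal $g$, integration by parts gives $E[g]_k^2=2\Phi(k)-1-2k\phi(k)+2k^2\Phi(-k)$. Hence, by (4),

$$(1-\varepsilon)E[g]_k^2+\varepsilon k^2=J. \tag{5}$$

Huber's density is $f_H=(1-\varepsilon)(2\pi)^{-1/2}e^{-\rho}$, where $\rho(0)=0$ and $\rho'(y)=[y]_k$. It is an ε-contaminated normal density whose Fisher information is $J$.

## 3 Clipping and the Signal Spectrum

A memoryless nonlinearity is known to broaden the spectrum of a stationary Gaussian process [15]. In matrix terms, a Schur product with a correlation matrix flattens eigenvalues [16]. We need a weighted form of this effect, in which each sample may undergo its own random operation.

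**Proposition 1.** *Let $s\sim\mathcal N(0,M)$. Let $W_1,\dots,W_N$ be square integrable and conditionally independent given $s$, with the conditional law of $W_t$ depending only on $s_t$. Let $A=f(M)$, with $f$ nondecreasing on the spectrum, and put*

$$v_t=\operatorname{Var}E[W_t\mid s_t],\qquad \delta_t=(AM)_{tt}-A_{tt}m_t .$$

*Then $\delta_t\ge0$ and, reading $v_t/m_t$ as $0$ when $m_t=0$,*

$$\operatorname{tr}(A\operatorname{Cov}W)\le\sum_t\Bigl(A_{tt}\operatorname{Var}W_t+\frac{v_t}{m_t}\,\delta_t\Bigr). \tag{6}$$

**Proof:** The number $\delta_t$ is the covariance of $f(\lambda_i)$ and $\lambda_i$ under the probability weights $\psi_i(t)^2$. It is nonnegative because $f$ is nondecreasing.

Let $\eta_t(s_t)=E[W_t\mid s_t]$, and let $Q$ be the covariance matrix of these variables. Conditional independence gives

$$\operatorname{Cov}W=Q+\operatorname{diag}(\operatorname{Var}W_t-v_t). \tag{7}$$

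For $m_t>0$, expand $\eta_t(s_t)$ in orthonormal Hermite polynomials of $s_t/\sqrt{m_t}$, with coefficients $c_{t,j}$. If $\varrho_{tu}$ is the correlation of $s_t$ and $s_u$, Mehler's formula gives $Q_{tu}=\sum_{j\ge1}c_{t,j}c_{u,j}\varrho_{tu}^{\,j}$. Thus $Q_{tu}=M_{tu}T_{tu}$, where

$$T_{tu}=\sum_{j\ge1}\frac{c_{t,j}\,c_{u,j}}{\sqrt{m_tm_u}}\,\varrho_{tu}^{\,j-1},$$

and the rows and columns of $T$ with $m_t=0$ are set to zero. By the Schur product theorem, $T$ is positive semidefinite. Its diagonal entries are $v_t/m_t$.

Write $T$ as a sum of matrices $dd^T$. Each contributes $DMD$ to $Q$, where $D=\operatorname{diag}(d)$. Computing in the basis $(\psi_i)$,

$$\operatorname{tr}(D^2AM)-\operatorname{tr}(ADMD)=\frac12\sum_{i,j}(\psi_i^TD\psi_j)^2\bigl(f(\lambda_i)-f(\lambda_j)\bigr)(\lambda_i-\lambda_j)\ge0 .$$

Summing over the vectors $d$ yields

$$\operatorname{tr}(AQ)\le\sum_tT_{tt}(AM)_{tt}=\sum_t\Bigl(v_tA_{tt}+\frac{v_t}{m_t}\delta_t\Bigr).$$

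Together with (7), this proves (6). ∎

We apply this to the clipped observations. Define

$$W_t=[x_t]_{k\sigma_t},\qquad b_t=E\bigl[\alpha_t\mathbf 1\{|x_t|<k\sigma_t\}\bigr]. \tag{8}$$

Gaussian integration by parts in $s$, with the disturbance held fixed, gives Bussgang's relation [17]:

$$E[Ws^T]=\operatorname{diag}(b)\,M. \tag{9}$$

**Proposition 2.** *Let the disturbance belong to $\mathcal S_\varepsilon$ or to $\mathcal I_\varepsilon$, and let $A=f(M)$ with $f$ nonnegative and nondecreasing. Then*

$$2\sum_tb_t(AV)_{tt}-\operatorname{tr}(A\operatorname{Cov}W)\ \ge\ J\operatorname{tr}(AV). \tag{10}$$

*For a disturbance in $\mathcal S_\varepsilon$, we also have $EW=0$.*

**Proof:** Under the first component of (3), $x_t/\sigma_t$ is standard normal. Under the second, $W_t^2\le k^2\sigma_t^2$. Therefore (4) and (5) give

$$b_t\ge J,\qquad EW_t^2\le J\sigma_t^2. \tag{11}$$

For $\mathcal I_\varepsilon$, let $\omega$ be a constant. For $\mathcal S_\varepsilon$, let $\omega=(\alpha_t,|n_t|)_{t\le N}$. In the latter case, given $\omega$, the signs of the $n_t$ may be taken to be independent and fair. Since clipping is odd, $E[W\mid\omega]=0$. In both cases, then, $\operatorname{Cov}W=E\operatorname{Cov}(W\mid\omega)$, and Proposition 1 applies conditionally on $\omega$.

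The function $\eta_t(y)=E\bigl[[\alpha_ty+n_t]_{k\sigma_t}\mid\omega\bigr]$ is nondecreasing and 1-Lipschitz, so

$$\bigl(\eta_t(y)-\eta_t(y')\bigr)^2\le(y-y')\bigl(\eta_t(y)-\eta_t(y')\bigr).$$

Averaging over two independent copies of $s_t$ gives

$$v_t(\omega)\le E[s_tW_t\mid\omega]. \tag{12}$$

By (9), $Ev_t(\omega)\le m_tb_t$. Averaging (6) over $\omega$ and using $A_{tt}\ge0$, we obtain

$$\operatorname{tr}(A\operatorname{Cov}W)\le\sum_t\bigl(A_{tt}EW_t^2+b_t\delta_t\bigr).$$

Finally, $(AV)_{tt}=\sigma_t^2A_{tt}+\delta_t$. The left side of (10) is therefore at least

$$\sum_t\Bigl[(2b_t\sigma_t^2-EW_t^2)A_{tt}+b_t\delta_t\Bigr]\ge J\sum_t(\sigma_t^2A_{tt}+\delta_t)=J\operatorname{tr}(AV),$$

by (11). ∎

## 4 Minimax Clipped Shrinkage

The estimator clips each sample at $k$ times its nominal standard deviation, transforms the result, and shrinks the coefficients:

$$\hat C_i=\frac{\lambda_i}{1+\lambda_i}\,\psi_i^TW,\qquad \hat s=\sum_i\hat C_i\psi_i=HW. \tag{13}$$

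Put

$$r(\lambda)=J\,\frac{\lambda}{1+\lambda}+(1-J)\lambda=\lambda-J\frac{\lambda^2}{1+\lambda}.$$

This is the risk for a coefficient that is observed in normal noise with probability $J$ and erased otherwise.

**Proposition 3 (main result).** *Consider the Gaussian signal (1), with any length, basis and spectrum.*

*(a) For every disturbance in $\mathcal S_\varepsilon$ and every nonnegative nondecreasing weight $w$, the estimator (13) satisfies*

$$E\sum_iw(\lambda_i)(\hat C_i-C_i)^2\le\sum_iw(\lambda_i)\,r(\lambda_i). \tag{14}$$

*In particular, its gain is at least $J\Gamma_0$.*

*(b) If $M$ is diagonal, there is a substitutive disturbance in $\mathcal S_\varepsilon\cap\mathcal I_\varepsilon$ under which (13) is the conditional mean and (14) is an equality. This disturbance and (13) form a saddle point.*

*(c) If $M$ is not diagonal, then $R(M)<\sum_ir(\lambda_i)$.*

*Consequently, for every spectrum,*

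$$\max_{(\psi_i)}R(M)=\sum_i\Bigl(\lambda_i-J\frac{\lambda_i^2}{1+\lambda_i}\Bigr), \tag{15}$$

*and the maximum is attained exactly when $M$ is diagonal.*

**Proof:** (a) Let $A=w(M)H^2$. This is a nonnegative nondecreasing function of $M$, and $Mw(M)H=AV$. With $\mu=EW$, expanding the square and using (9) shows that the left side of (14) equals

$$\operatorname{tr}\bigl(w(M)M\bigr)-2\sum_tb_t(AV)_{tt}+\operatorname{tr}(A\operatorname{Cov}W)+\mu^TA\mu. \tag{16}$$

Here $\mu=0$ and $\operatorname{tr}(AV)=\sum_iw(\lambda_i)\lambda_i^2/(1+\lambda_i)$. Proposition 2 now gives (14).

(b) We use the single-observation construction of [12, 13], independently in each sample. With probability $\varepsilon$, set $\alpha_t=0$ and draw $n_t/\sigma_t$ from the density

$$\frac{1-\varepsilon}{\varepsilon}\,\phi(y)\Bigl(\frac{|y|}{k}-1\Bigr)_+ ,$$

which integrates to one by (4). Then $y=x_t/\sigma_t$ has density $(1-\varepsilon)\phi(y)\max(1,|y|/k)$. The conditional probability that the sample is intact is thus $1/\max(1,|y|/k)$. Since the pairs $(s_t,x_t)$ are independent,

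$$E[s_t\mid x]=\frac{m_t}{1+m_t}\cdot\frac{x_t}{\max(1,|y|/k)}=\frac{m_t}{1+m_t}W_t=\hat s_t.$$

Every outlier is clipped, so (5) gives $EW_t^2=J\sigma_t^2$. The error in coordinate $t$ is therefore $m_t-E\hat s_t^2=r(m_t)$. This gives equality in (14), and no estimator improves on the conditional mean.

(c) Take $w=1$, so that $f(\lambda)=\lambda^2/(1+\lambda)^2$ is strictly increasing. Some standard basis vector, say the $t$-th, is not an eigenvector of $M$. Then $\delta_t>0$ and $m_t>0$.

For a disturbance in $\mathcal S_\varepsilon$, the function $\eta_t$ is odd, and $0\le\eta_t(y)\le y$ for $y\ge0$. The slack in (12) is

$$E\bigl[\eta_t(s_t)\bigl(s_t-\eta_t(s_t)\bigr)\mid\omega\bigr].$$

It is a nonnegative function of $(\alpha_t,|n_t|)$ alone. It is positive when $\alpha_t=1$, because then $\eta_t(y)=k\sigma_t$ for all large $y$. By (3), its mean is at least some $\gamma>0$ that does not depend on the law of the disturbance. Retaining this slack in the proof of Proposition 2 lowers the bound (14) by $\gamma\delta_t/m_t$, uniformly over $\mathcal S_\varepsilon$. ∎

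Taking $w$ to be the indicator of a half-line shows that the guarantee holds separately for every reconstruction from the coefficients whose variance exceeds a given level.

A term proportional to the signal energy is unavoidable in every basis. Indeed, $\mathcal S_\varepsilon$ contains the disturbance that erases the whole record with probability $\varepsilon$ and is otherwise white and normal. Thus the minimax gain always lies between $J\Gamma_0$ and $(1-\varepsilon)\Gamma_0$. For $\varepsilon=0.1$, the level used in the example of [2], we have $k\approx1.14$ and $J\approx0.67$.

The symmetry assumption can sometimes be removed. For a disturbance in $\mathcal I_\varepsilon$, formula (16) shows that (14) holds with the extra term $\mu^TA\mu$, where $|\mu_t|\le\varepsilon k\sigma_t$. If the disturbance is i.i.d. and the $m_t$ are equal, then $\mu$ is a constant vector. The extra term then vanishes whenever $M$ annihilates constants. This covers all the asymmetric noises of [2] for a Haar expansion with level-dependent variances and zero scaling coefficient.

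The saddle point above uses substitution. Additive outliers alone are equally damaging in two limits.

**Proposition 4.** *Consider the Gaussian signal (1) with additive noise.*

*Case 1 (weak signals). In any basis, if the noise is i.i.d. with density $f_H$, every estimator has gain at most*

$$J\,\Gamma_0\,\frac{1+\lambda_{\max}}{1+J\lambda_{\max}}.$$

*Case 2 (rare outliers). If $M$ is diagonal, there is an additive disturbance in $\mathcal S_\varepsilon\cap\mathcal I_\varepsilon$ under which every estimator has gain at most $(1-\beta_\varepsilon)\Gamma_0$. Here $\beta_\varepsilon$ depends only on $\varepsilon$, and $\beta_\varepsilon/(1-J)\to1$ as $\varepsilon\to0$.*

**Proof:** *Case 1.* Given the other coefficients, the Fisher information for $C_i$ is $J\|\psi_i\|^2=J$. The van Trees inequality [18] bounds the mean squared error below by the reciprocal of the sum of the prior and data informations. For $\lambda_i>0$ this is $\lambda_i/(1+J\lambda_i)$. The gain is thus at most $\sum_iJ\lambda_i^2/(1+J\lambda_i)$, and $(1+\lambda)/(1+J\lambda)$ is increasing in $\lambda$.

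*Case 2.* We use a sparse prior of the kind in [19]. Let $n_t=z_t+\sigma_t\theta_t$, with all terms independent, $z_t$ standard normal, and $\theta_t$ equal to $0$ with probability $1-\varepsilon$ and to $\pm u$ with probability $\varepsilon/2$ each. Then $x_t/\sigma_t=g_t+\theta_t$, where $g_t=(s_t+z_t)/\sigma_t$ is standard normal, and

$$E[s_t\mid x]=(m_t/\sigma_t)\,E[g_t\mid g_t+\theta_t].$$

The best gain is therefore $(1-\beta_\varepsilon)\Gamma_0$, where $\beta_\varepsilon$ is the least mean squared error for $g_t$, or equivalently for $\theta_t$, given their sum.

Put $\ell=\log(1/\varepsilon)$ and, for small $\varepsilon$, choose $u=\sqrt{2\ell}-\ell^{1/4}$. At the observation $u+g$, the conditional probability that $\theta_t\ne0$ is at most $\varepsilon e^{u^2/2+u|g|}/(1-\varepsilon)$. This tends to zero for each fixed $g$, so $\beta_\varepsilon\ge(1-o(1))\varepsilon u^2\sim2\varepsilon\ell$.

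On the other hand, (4) gives $2\phi(k)/k^3\sim\varepsilon$. Hence $k^2\sim2\ell$ and

$$1-J=\varepsilon+2(1-\varepsilon)\Phi(-k)\sim\varepsilon k^2\sim2\varepsilon\ell.$$

Since $\beta_\varepsilon\le1-J$ by Proposition 3, the ratio tends to one. ∎

The same argument applies to any known degradation that acts on the noisy samples separately.

**Proposition 5.** *Let $y=s+z$, with $s$ as in (1) and $z$ independent white standard normal noise. Let $x_t$ be obtained from $y_t$ through arbitrary known channels acting independently. Put $W_t=E[y_t\mid x_t]$ and $e_t=\operatorname{Var}W_t/\sigma_t^2$. Then the gain of $HW$ is at least*

$$\sum_te_t\,(M^2V^{-1})_{tt}\ \ge\ \Gamma_0\min_te_t.$$

*If $M$ is diagonal, the left side is the largest gain of any estimator.*

**Proof:** Let $A=H^2$, a nondecreasing function of $V=\operatorname{Cov}y$. We have $E[s\mid y]=Hy$, $EW=0$ and $E[Wy^T]=\operatorname{diag}(e)V$. The gain is therefore $2\sum_te_t(AV)_{tt}-\operatorname{tr}(A\operatorname{Cov}W)$. Proposition 1, applied to $y$ with $v_t\le\operatorname{Var}W_t=e_t\sigma_t^2$, bounds the trace by $\sum_te_t(AV)_{tt}$. If $M$ is diagonal, this bound is an equality and $HW=E[s\mid x]$. ∎

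For example, keeping only the signs of the noisy samples retains at least $2/\pi$ of the Wiener gain, for every covariance and signal-to-noise ratio.

## 5 Minimax Description Length

The criterion of [2] is the entropy of the noise. This is unbounded over the contaminated family, since by concavity the entropy of the mixture is at least $(1-\varepsilon)h(\Phi)+\varepsilon h(G)$. We measure instead how much the observations shorten the description of the signal.

A *code* is a conditional density $q(s\mid x)$ with respect to the law of $s$. Its *saving* over the code that ignores $x$ is $E\log q(s\mid x)$. The largest possible saving is the mutual information $I(s;x)$, which in white normal noise equals

$$L_0=\frac12\sum_i\log(1+\lambda_i).$$

**Proposition 6.** *Consider the Gaussian signal (1), with any length, basis and spectrum, and let $\zeta>0$.*

*(a) There is a single code whose saving is at least $JL_0-\zeta$ for every additive disturbance in $\mathcal S_\varepsilon$.*

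*(b) The inequality $I(s;x)\ge JL_0$ holds for those disturbances and for every disturbance in $\mathcal I_\varepsilon$.*

*(c) For additive i.i.d. noise with density $f_H$, we have $I(s;x)\le\frac J2\sum_i\lambda_i$. Hence $I(s;x)/L_0\to J$ as $\lambda_{\max}\to0$.*

**Proof:** We describe the signal in Gaussian increments, and shift the law of each increment by the clipped residual. This is a discrete version of the drift representation of entropy [20].

Choose a grid $0=\tau_0<\dots<\tau_L=\lambda_{\max}$ containing every $\lambda_i$, and put $\Delta_l=\tau_l-\tau_{l-1}$. Let $P_l$ project onto the span of the $\psi_i$ with $\lambda_i\ge\tau_l$. We may write $s=\sum_ld_l$, where the $d_l\sim\mathcal N(0,\Delta_lP_l)$ are independent of one another and of the disturbance.

Let $p_l=\sum_{j>l}d_j$. The remainder $s-p_l$ is independent of $p_l$ and has covariance $M_l=\sum_i\min(\lambda_i,\tau_l)\psi_i\psi_i^T$. The projection $P_l$ is a nondecreasing function of $M_l$, and

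$$P_l(\mathrm{Id}+M_l)=(1+\tau_l)P_l. \tag{17}$$

Let $W_l$ be the vector $x-p_l$ with coordinate $t$ clipped at $k\sqrt{1+(M_l)_{tt}}$. Put $\mu_l(p_l)=E[W_l\mid p_l]$, and define

$$h_l=\frac{P_l\bigl(W_l-\mu_l(p_l)\bigr)}{1+\tau_l},\qquad \Lambda(d,x)=\exp\sum_l\Bigl(h_l^Td_l-\frac{\Delta_l}{2}\|h_l\|^2\Bigr).$$

For fixed $x$, the bounded vector $h_l$ depends only on $d_{l+1},\dots,d_L$. Integrating successively over $d_1,d_2,\dots$ shows that $\Lambda(\cdot,x)$ has mean one. Its conditional mean given $\sum_ld_l=s$ is therefore a code $q(s\mid x)$. Since $d$ and $x$ are independent given $s$, Jensen's inequality gives $E\log q\ge E\log\Lambda$.

Now condition on $p_l$. With products taken coordinatewise,

$$x-p_l=\alpha(s-p_l)+n',\qquad n'=n-(1-\alpha)p_l.$$

The pair $(\alpha,n')$ again satisfies (3), because $n_t'=n_t$ when $\alpha_t=1$. It belongs to $\mathcal I_\varepsilon$ if $(\alpha,n)$ does. For an additive disturbance in $\mathcal S_\varepsilon$, we have $n'=n$ and $\mu_l=0$, so the code does not depend on the law of the noise.

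In either case Proposition 2 applies to the signal $s-p_l$, with $A=P_l$. Let $b_t$ denote the corresponding numbers (8). Gaussian integration by parts in $d_l$ gives

$$E[h_l^Td_l\mid p_l]=\frac{\Delta_l}{1+\tau_l}\sum_tb_t(P_l)_{tt}.$$

By (17) and (10), the conditional mean of the $l$-th term of $\log\Lambda$ is

$$\frac{\Delta_l}{2(1+\tau_l)^2}\Bigl[2(1+\tau_l)\sum_tb_t(P_l)_{tt}-\operatorname{tr}\bigl(P_l\operatorname{Cov}(W_l\mid p_l)\bigr)\Bigr]\ge\frac{J\Delta_l\operatorname{tr}P_l}{2(1+\tau_l)}.$$

It follows that

$$E\log q\ \ge\ \frac J2\sum_i\ \sum_{l:\,\tau_l\le\lambda_i}\frac{\Delta_l}{1+\tau_l}.$$

The right side tends to $JL_0$ as the grid is refined, which proves (a) and (b).

For (c), the relative entropy of $f_H(\cdot-y)$ with respect to $f_H$ is $D(y)=E[\rho(n_1+y)-\rho(n_1)]$. We have $D(0)=D'(0)=0$. Since $f_H$ is symmetric and unimodal,

$$D''(y)=\Pr(|n_1+y|<k)\le\Pr(|n_1|<k)=J.$$

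Comparing the conditional law of $x$ with the law of $n$ now gives

$$I(s;x)\le\sum_tED(s_t)\le\frac J2\operatorname{tr}M.\qquad∎$$

Part (b) extends to sparse signals that are Gaussian given a random spectrum $\lambda$, provided the disturbance is independent of $(\lambda,s)$. In that case $I(s;x)\ge I(s;x\mid\lambda)\ge J\,EL_0$.

In Proposition 3, however, normality of the signal cannot be replaced by a condition on its covariance. Take $N=1$, and let $s$ equal $\pm B$ with probability $p/2$ each and $0$ otherwise, where $B=p^{-1/2}$. Then $s$ has unit variance and $\Gamma_0=1/2$. Substitute, with probability $\varepsilon$, an outlier of density $\frac12[\phi(x-B)+\phi(x+B)]$. Then $|E[s\mid x]|\le Bp/\varepsilon$, so the best gain is at most $p/\varepsilon^2$, which tends to zero with $p$.

## 6 Conclusion

For Gaussian signals of known covariance and sign-symmetric disturbances that may replace samples, we determined the exact minimax risk of the least favorable basis, at every length and for every spectrum. It is the risk of the working model, and clipping the samples before shrinkage guarantees it in every basis. Huber's Fisher information, ordinarily an asymptotic quantity, is thereby the exact finite-sample fraction of the Wiener gain that can be guaranteed. It is also the best constant for description length under independent disturbances, or additive sign-symmetric ones.

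Two questions remain open. For purely additive outliers we proved sharpness only in the limits of weak signals and rare outliers, so the exact worst-case risk at a fixed spectrum is undetermined. We also do not know whether the working model remains least favorable when the significant coefficients must be selected from the data.
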